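\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\proj}{\operatorname{proj}}

\title{The Sample Complexity of Randomized Policy Learning\\ with Continuous States and Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized networks, in which only the last layer is trained, can serve as both actor and critic in continuous control. We determine how many simulator calls are needed to train such an actor when the MDP has bounded transition densities and is Lipschitz in a $d$-dimensional action. We present \texttt{RANDSCOUT}, which finds an $\epsilon$-optimal randomized network with $\widetilde O(\epsilon^{-(d+2+4/(d+2))})$ calls, for any bounded features and any state dimension. The features only have to represent the optimal action-value function and an optimal policy. We prove that no algorithm returning a randomized network with bounded weights has a smaller exponent. We also show that every algorithm needs an exponent of at least $d+2+2/(d+1)$, and at least $d+4$ if only the value function is represented. The rate $\widetilde O(\epsilon^{-6})$ stated for \texttt{RANDPOL} by Sharma, Jain and Hegde is thus improved for $d\le3$ and is unattainable for $d\ge4$.
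\end{abstract}

\section{Introduction}

Actor-critic algorithms for continuous control maintain one network for the policy and one for the value function. In a \emph{randomized} network the bottom layer is drawn at random and then frozen. About $\epsilon^{-2}$ random features give accuracy $\epsilon$ on a large class of functions, whatever the input dimension \cite{RR}. Sharma, Jain and Hegde \cite{SJH} used such networks in both roles in their algorithm \texttt{RANDPOL}. Their main theorem states that $\widetilde O(\epsilon^{-4})$ state-action pairs with $\widetilde O(\epsilon^{-2})$ next states each, so $\widetilde O(\epsilon^{-6})$ simulator calls, give a policy with $L_1$ error $O(\epsilon)$.

That statement has two difficulties. Its proof sets the inherent Bellman error and the error of greedy policies to zero because the features have a dense span. With bounded weights this is an additional closure assumption. Also, the average error of a critic over all actions does not bound its error along a deterministic policy, and passing from one to the other brings the action dimension $d$ into the rate.

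Other analyses account for this cost. Antos, Munos and Szepesv\'ari \cite{AMS} need $\widetilde O(\epsilon^{-4(d+1)})$ samples for classes of fixed capacity. Hau{\ss}mann, \c{C}elikok and Kandemir \cite{HCK} obtain the optimal rate $\widetilde O(\epsilon^{-(d+2)})$ for Bellman-complete classes of polylogarithmic entropy. General random features have much larger entropy. Their bounds give $\epsilon^{-(2d+4)}$ for a general kernel ball, and $\epsilon^{-(d+4)}$ for a complete class with $\epsilon^{-2}$ parameters. Long, Han and E \cite{LHE} obtain $\epsilon^{-4}$ for general kernels, with finitely many actions and a closure assumption. Closure is removed in \cite{XJ,MFR}, at a cost polynomial in a state-action coverage coefficient. We show that no guarantee based on realizability of the critic alone can beat $\epsilon^{-(d+4)}$ in the present setting, so a better rate has to make use of the actor.

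We make three contributions. First, we give an algorithm with sample complexity $\widetilde O(\epsilon^{-\beta_d})$, where
\[
\beta_d:=d+2+\frac4{d+2}.
\]
It needs no closure assumption, and its error is bounded in the supremum norm. The idea is to let much smaller policy networks, which we call \emph{scouts}, decide where the critic is tested. A scout has only $\widetilde O(\epsilon^{-4/(d+2)})$ features. It is too coarse to act well, but it can point to a small patch containing a good action. Second, we prove that $\beta_d$ is optimal among algorithms that return a randomized network, as \texttt{RANDPOL} does. Third, we prove lower bounds for algorithms with unrestricted output. Table~\ref{tab} lists the exponents.

\begin{table}[h]
\centering
\caption{Exponent of $1/\epsilon$ in the number of simulator calls. The exponent stated in \cite{SJH} is $6$.}\label{tab}
\begin{tabular}{llcccc}
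\toprule
 & General $d$ & $d=1$ & $d=2$ & $d=3$ & $d=4$\\
\midrule
Lower bound, only the critic realizable & $d+4$ & $5$ & $6$ & $7$ & $8$\\
\texttt{RANDSCOUT}; lower bound for network output & $d+2+\frac4{d+2}$ & $4.33$ & $5$ & $5.8$ & $6.67$\\
Lower bound, any output & $d+2+\frac2{d+1}$ & $4$ & $4.67$ & $5.5$ & $6.4$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. The critic's loss is a penalized approximate linear program \cite{DV,DFM}. Such programs have been combined with random features \cite{PNSL} and with a learned distribution over violated constraints \cite{LNS}. Lowering the critic at the actor's actions also appears in \cite{CQL}. The scouts are weighted by a variant of Exp4 \cite{ACFS}, playing against the critic as in multi-distribution learning \cite{HJZ}. The split of samples across scales is Levin's work investment strategy \cite{Gol}. The lower bounds use the bumps of continuum-armed bandits \cite{Kle}, Siegel's hash functions \cite{Sie}, and periodicity to hide a linear function, as in \cite{BRST}.

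Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:alg} gives the algorithm and both theorems. Sections~\ref{sec:ana} and~\ref{sec:low} derive the theorems from lemmas that are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

Let $(\X,\U,P,r,\gamma)$ be a discounted MDP with $\gamma\in(0,1)$. Only $P$ is unknown, and a \emph{call} to the simulator at $(x,u)$ returns an independent sample of $P(\cdot|x,u)$. All functions are measurable. A policy is a map $\pi:\X\to\U$, with value functions $V^\pi,Q^\pi$ and state transition operator $P^\pi$. The optimal value functions are $V^*,Q^*$. We write $\mu(g):=\int g\,d\mu$ and $H^\pi f(x):=f(x,\pi(x))$. Up to normalization, the first three assumptions are those of \cite{SJH}.

\begin{assumption}[\textbf{Regularity}]\label{a1}
$\X$ is a compact subset of a Euclidean space, $\U\subseteq[0,1]^d$ is compact and convex, and $|r|\le1$.
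\end{assumption}

\begin{assumption}[\textbf{Lipschitz continuity}]\label{a2}
For all $x,u,u'$ and Borel sets $E$, we have $|r(x,u)-r(x,u')|\le L_r\|u-u'\|$ and $|P(E|x,u)-P(E|x,u')|\le L_p\|u-u'\|$, in the Euclidean norm.
\end{assumption}

By the Bellman equation, $Q^*(x,\cdot)$ is then $L$-Lipschitz with $L:=\max\{1,L_r+2\gamma L_p/(1-\gamma)\}$.

\begin{assumption}[\textbf{Stochastic transitions}]\label{a3}
We can sample a distribution $\mu$ on $\X$ such that $P(\cdot|x,u)\le C_\mu\,\mu$ for all $(x,u)$.
\end{assumption}

Put $\kappa:=C_\mu/(1-\gamma)\ge1$ and $\gap(\pi):=\mu(V^*-H^\pi Q^*)\ge0$. Since $\mu(P^\pi)^t\le C_\mu\mu$ for all $t\ge0$,
\begin{equation}\label{eq:res}
\mu\big((I-\gamma P^\pi)^{-1}g\big)\le\kappa\,\mu(g)\qquad\text{for bounded }g\ge0.
\end{equation}
The identities $V^*-V^\pi=(I-\gamma P^\pi)^{-1}(V^*-H^\pi Q^*)$ and $Q^*-Q^\pi=\gamma P(V^*-V^\pi)$ give
\begin{equation}\label{eq:gap}
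\mu(V^*-V^\pi)\le\kappa\gap(\pi),\qquad \|Q^*-Q^\pi\|_\infty\le C_\mu\,\mu(V^*-V^\pi).
\end{equation}

Let $\nu$ be a distribution on a parameter set $\Theta$. Let $\phi(x,u;\theta)$ and $\psi(x;\theta)$ be features with values in $[-1,1]$, and let $C,C'\ge1$. With $\proj$ the Euclidean projection onto $\U$, define
\begin{align*}
\mathcal F(\Theta)&:=\Big\{\int\alpha(\theta)\phi(\cdot\,;\theta)\,\nu(d\theta)\ \Big|\ \alpha:\Theta\to[-C,C]\Big\},\\
\Pi(\Theta)&:=\Big\{\proj\int\alpha(\theta)\psi(\cdot\,;\theta)\,\nu(d\theta)\ \Big|\ \alpha:\Theta\to[-C',C']^d\Big\}.
\end{align*}
These are the classes of \cite{SJH}, with a projection added so that actions are feasible.

\begin{assumption}[\textbf{Realizability at level $\epsilon$}]\label{a4}
There are $f^\circ\in\mathcal F(\Theta)$ and $\pi^\circ\in\Pi(\Theta)$ with $\|f^\circ-Q^*\|_\infty\le\epsilon$ and $\gap(\pi^\circ)\le\epsilon$.
\end{assumption}

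Closure implies this assumption. Suppose that each member of $\mathcal F(\Theta)$ has a greedy policy in $\Pi(\Theta)$, and that the Bellman operators of these policies preserve $\mathcal F(\Theta)$. Then value iteration from $0$ stays in $\mathcal F(\Theta)$, so Assumption~\ref{a4} holds for every $\epsilon>0$.

Given $\theta_1,\dots,\theta_J$ drawn independently from $\nu$, a \emph{sign network} is one of the $2^{dJ}$ policies
\[
x\mapsto\proj\Big(\frac{C'}J\sum_{j=1}^Jz_j\psi(x;\theta_j)\Big),\qquad z_j\in\{-1,1\}^d.
\]
Any $\pi\in\Pi(\Theta)$ can be rounded to a sign network $\widetilde\pi$ by Maurey's sampling argument: draw the $z_j$ independently, with conditional mean $\alpha(\theta_j)/C'$. The projection is nonexpansive, so a variance bound and Hoeffding's inequality give, for each $x$,
\begin{equation}\label{eq:round}
\E\|\widetilde\pi(x)-\pi(x)\|^2\le\frac{dC'^2}J,\qquad
\PP\big(\|\widetilde\pi(x)-\pi(x)\|>t\big)\le2d\exp\Big(-\frac{Jt^2}{2dC'^2}\Big).
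\end{equation}
Constants in $O(\cdot)$ may depend on $d$, and $\widetilde O(\cdot)$ also hides logarithms of all parameters.

\section{The Algorithm}\label{sec:alg}

\texttt{RANDSCOUT} views the action space at two resolutions,
\[
h:=\epsilon/L\qquad\text{and}\qquad\rho:=\epsilon^{2/(d+2)}\ge h,
\]
where $\epsilon\in(0,1/8]$. Let $\U_0$ be a maximal $h$-separated subset of $\U$, and $\mathcal C$ a maximal $\rho$-separated subset. Write $[u]$ for a nearest point to $u$ in $\U_0$, and $[\pi](x):=[\pi(x)]$. All ties are broken in a fixed order. The \emph{patch} with center $c\in\mathcal C$ is $\U_c:=\{u\in\U_0:\|u-c\|\le4\rho\}$. Comparing volumes gives
\begin{equation}\label{eq:vol}
|\U_0|=O(h^{-d}),\qquad|\mathcal C|=O(\rho^{-d}),\qquad1\le|\U_c|\le(9\rho/h)^d.
\end{equation}

We draw three independent sets of features, of sizes $J_Q$, $J_\pi$ and $J_s$. The first defines the critics
\[
f_w(x,u):=\frac C{J_Q}\sum_{j=1}^{J_Q}w_j\phi(x,u;\theta_j),\qquad V_w(x):=\max_{u\in\U_0}f_w(x,u),\qquad w\in[-1,1]^{J_Q}.
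\]
Norms and subgradients in $w$ refer to the inner product $J_Q^{-1}\sum_jw_jw_j'$. Thus $\|w\|\le1$, and $w\mapsto f_w(x,u)$ is $C$-Lipschitz. The sign networks on the second set of features are the actors $\widehat\Pi$. Those on the third set are the scouts $\mathcal S$. At state $x$, scout $s$ points to the center $c(s,x)\in\mathcal C$ nearest to $s(x)$.

The critic is penalized where it lies below its own Bellman backup, that is, where
\[
e_w(x,u):=r(x,u)+\gamma\,\E_{y\sim P(\cdot|x,u)}V_w(y)-f_w(x,u)
\]
is positive. Note that $e_w\le3C$. Large violations matter even when they are rare, but few next states are needed to detect them. We therefore search separately at the scales $t_\ell:=2^{\ell+3}\epsilon$ for $0\le\ell<m$, where $m\ge1$ is the least integer with $t_m>C$. Each scale has its own scout weights $\omega_\ell(s)$, initially $1$. A \emph{probe} of the critic $w_k$ at scale $\ell$ consists of three steps.

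\begin{enumerate}
\item Draw $x\sim\mu$. Let $q(c)$ be the fraction of the weight $\omega_\ell$ held by scouts that point to $c$ at $x$. Draw a center $c$ with probability $p(c):=q(c)/2+1/(2|\mathcal C|)$.
\item Call the simulator $M_\ell$ times at $(x,u)$ for each $u\in\U_c$. Let $\widehat e_w(x,u)$ be $e_w(x,u)$ with the sample mean in place of the expectation. The probe returns the function
\[
\lambda(w):=\max_{u\in\U_c}\big(\widehat e_w(x,u)-t_\ell\big)_+,
\]
which is convex and $2C$-Lipschitz.
\item Set $\zeta:=\one\{\lambda(w_k)\ge t_\ell\}$. For each scout $s$ with $c(s,x)=c$, multiply $\omega_\ell(s)$ by $1+\zeta/(2|\mathcal C|p(c))$.
\end{enumerate}

Scouts are thus rewarded for finding mistakes of the critic. Algorithm~\ref{alg} describes one run.

\begin{algorithm}[ht]
\caption{One run of \texttt{RANDSCOUT}}\label{alg}
Draw the features. Let $\widehat\mu$ be the empirical distribution of $N$ states drawn from $\mu$. Set $w_1:=0$.

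For $k=1,\dots,T$:
\begin{enumerate}
\item Policy improvement: choose $\pi_k\in\arg\max_{\pi\in\widehat\Pi}\widehat\mu(H^{[\pi]}f_{w_k})$.
\item Scouting: at each scale $\ell<m$, make $2^\ell$ successive probes of $w_k$ and average the returned functions. Let $\Lambda_k$ be the sum of these $m$ averages.
\item Critic update: let $g_k$ be a subgradient at $w_k$ of
\[
\mathcal L_k(w):=\widehat\mu(H^{[\pi_k]}f_w)+24\kappa\,\Lambda_k(w).
\]
Let $w_{k+1}$ be $w_k-g_k/(49\kappa mC\sqrt T)$ with each coordinate clipped to $[-1,1]$.
\end{enumerate}
Return $\pi_k$ for a uniformly random $k\in\{1,\dots,T\}$.
\end{algorithm}

For confidence $1-\delta$ we make $n_0:=\lceil\log_2(2/\delta)\rceil$ independent runs. Each returned policy is evaluated by $\lceil8\epsilon^{-2}\log(4n_0/\delta)\rceil$ rollouts from $\mu$, of length $\lceil\log(2/\epsilon)/(1-\gamma)\rceil$. The output $\widehat\pi$ is the policy with the largest mean discounted return.

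With $\iota:=\log(12\,d\,m\,C\,C_\mu|\U_0|/\epsilon)$, the sizes are
\begin{align*}
J_Q&:=\Big\lceil\frac{2C^2\iota}{\epsilon^2}\Big\rceil,&
J_\pi&:=\Big\lceil\frac{2dC'^2\iota}{h^2}\Big\rceil,&
J_s&:=\Big\lceil\frac{2dC'^2\iota}{\rho^2}\Big\rceil,\\
M_\ell&:=\Big\lceil\frac{8C^2\iota}{t_\ell^2}\Big\rceil,&
N&:=\Big\lceil\frac{2dJ_\pi C^2}{\epsilon^2}\Big\rceil,&
T&:=\Big\lceil\Big(\frac{49mC}\epsilon\Big)^2\Big\rceil+192\,m\,d\,J_s|\mathcal C|.
\end{align*}

\begin{theorem}\label{thm:up}
Let $\epsilon\in(0,1/8]$ and $\delta\in(0,1)$, and put $\widetilde C:=122\,C_\mu^3/(1-\gamma)^2$. Under Assumptions~\ref{a1}--\ref{a4}, with probability at least $1-\delta$,
\[
\|Q^{\widehat\pi}-Q^*\|_\infty\le\widetilde C\,\epsilon .
\]
The number of simulator calls is
\[
\widetilde O\Big(C^2(C^2+C'^2)L^d\,\epsilon^{-\left(d+2+\frac4{d+2}\right)}+\frac1{(1-\gamma)\epsilon^2}\Big).
\]
\end{theorem}

For the converse, an algorithm may choose its calls adaptively and use unlimited computation. Call it \emph{proper with bound $C''$} if it selects features $|\psi'|\le1$ and a distribution $\nu'$ before its first call, possibly at random, and returns a policy from the class defined like $\Pi(\Theta)$ with $(\psi',\nu',C'')$. Taking $\nu'$ to be an empirical distribution covers randomized networks of every width $J$ with output weights at most $C''/J$. In particular, \texttt{RANDPOL} is proper with bound $dC'$, and \texttt{RANDSCOUT} with $\delta=1/2$ is proper with bound $2C'$.

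\begin{theorem}\label{thm:low}
Fix $d\ge1$, $\gamma\in(0,1)$ and $C''\ge1$. There is $c_0>0$ such that the following holds for all sufficiently small $\epsilon$. In each case below, there are features and a family of MDPs differing only in $P$ that satisfy Assumptions~\ref{a1}--\ref{a3} and $Q^*\in\mathcal F(\Theta)$, with $L_r=0$, $L_p=1$, $C_\mu=2$ and $C=C'=9$. An algorithm that makes at most $n$ calls, and achieves $\|Q^{\widehat\pi}-Q^*\|_\infty\le\epsilon$ with probability at least $1/2$ on every member, must have
\[
n\ge c_0\,\epsilon^{-\beta}/\log^{d+3}(1/\epsilon).
\]
\begin{itemize}
\item[(a)] Every member has an optimal policy in $\Pi(\Theta)$, the algorithm is proper with bound $C''$, and $\beta=d+2+\frac4{d+2}$.
\item[(b)] Every member has an optimal policy in $\Pi(\Theta)$, the algorithm is arbitrary, and $\beta=d+2+\frac2{d+1}$.
\item[(c)] Nothing is required of the optimal policies, the algorithm is arbitrary, and $\beta=d+4$.
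\end{itemize}
The same holds for the $L_1$ norm under any probability distribution on $\X\times\U$.
\end{theorem}

\paragraph{Remark:} The exponent $\beta_d$ comes from a balance. The critic needs about $\epsilon^{-2}$ iterations, and the scouts need about $J_s|\mathcal C|\approx\rho^{-d-2}$. An iteration costs about $(\rho/\epsilon)^d\epsilon^{-2}$ calls, so the best choice is $\rho^{d+2}=\epsilon^2$. The critic and the actor have $\widetilde O(\epsilon^{-2})$ features, as in \cite{SJH}.

Part (b) contradicts the rate $\widetilde O(\epsilon^{-6})$ for $d\ge4$; the bandit bound $\epsilon^{-(d+2)}$ \cite{Kle,HCK} is already larger than that rate for $d\ge5$. Requiring a dense span does not help, because mixing our features equally with Fourier features only doubles $C$ and $C'$. The hard features depend on $\epsilon$, so Theorem~\ref{thm:low} concerns guarantees that are uniform over bounded features, such as Theorem~\ref{thm:up} and the theorem of \cite{SJH}.

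\section{Theoretical Analysis}\label{sec:ana}

We compare a run with one critic, one actor and one scout obtained by rounding $f^\circ$ and $\pi^\circ$. They depend only on the features and on auxiliary coins, which we regard as tossed before the run. Assumptions~\ref{a1}--\ref{a4} are in force throughout this section.

\begin{lemma}\label{lem:comp}
There are random $w^\circ\in[-1,1]^{J_Q}$, $\pi'\in\widehat\Pi$, $s^\circ\in\mathcal S$ and $\mathcal B,\mathcal B'\subseteq\X$, determined by the features and the coins, such that, with $\sigma:=[\pi']$:
\begin{itemize}
\item[(i)] $|f_{w^\circ}-Q^*|(x,u)\le2\epsilon+2C\one_{\mathcal B}(x)$ on $\X\times\U_0$, and $\E\mu(\mathcal B)\le\epsilon/(6mCC_\mu)$;
\item[(ii)] $\E\gap(\sigma)\le3\epsilon$;
\item[(iii)] $\sigma(x)\in\U_{c(s^\circ,x)}$ for $x\notin\mathcal B'$, and $\E\mu(\mathcal B')\le\epsilon/(3C)$.
\end{itemize}
\end{lemma}

\subsection{Error in one iteration}

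\paragraph*{Critic loss} The critic $w^\circ$ incurs almost no penalty, so its loss is small whenever the current actor is poor.

\begin{lemma}\label{lem:crit}
For every $k$, \ $\E\mathcal L_k(w^\circ)\le\mu(V^*)-\E\gap(\pi_k)+29\kappa\epsilon$.
\end{lemma}

\paragraph*{Policy improvement} The current critic can give the current actor a low score only by violating the Bellman inequality along $\sigma$. Define $v_k:=\mu\big((H^\sigma e_{w_k})_+\big)$.

\begin{lemma}\label{lem:imp}
For every $k$, \ $\E\,\widehat\mu(H^{[\pi_k]}f_{w_k})\ge\mu(V^*)-\kappa\,\E v_k-4\kappa\epsilon$.
\end{lemma}

\subsection{Error across iterations}

The policy $\sigma$ is unknown, and probing uniformly chosen patches may reveal only a fraction of order $1/|\mathcal C|$ of $v_k$. The next lemma shows that the scouts reveal a constant fraction. The number of patches enters only through the additive term in $T$.

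\begin{lemma}\label{lem:scout}
$\displaystyle\frac1T\sum_{k=1}^T\E v_k\le26\epsilon+\frac{24}T\sum_{k=1}^T\E\Lambda_k(w_k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Lemmas~\ref{lem:imp} and~\ref{lem:scout} give
\[
\frac1T\sum_k\E\mathcal L_k(w_k)\ge\mu(V^*)-30\kappa\epsilon .
\]
Each $\mathcal L_k$ is convex and $\Gamma$-Lipschitz with $\Gamma:=49\kappa mC$, and the step size is $\eta=1/(\Gamma\sqrt T)$. As in online gradient descent \cite{Zin}, convexity and the nonexpansiveness of clipping give
\[
\mathcal L_k(w_k)-\mathcal L_k(w^\circ)\le\frac{\|w_k-w^\circ\|^2-\|w_{k+1}-w^\circ\|^2}{2\eta}+\frac{\eta\Gamma^2}2
\]
on every sample path. The average over $k$ is at most $\Gamma/\sqrt T\le\kappa\epsilon$. With Lemma~\ref{lem:crit}, this yields
\[
\frac1T\sum_k\E\gap(\pi_k)\le60\kappa\epsilon .
\]
By Markov's inequality and \eqref{eq:gap}, a run returns a policy with $\mu(V^*-V^\pi)\le120\kappa^2\epsilon$ with probability at least $1/2$. Some run does so with probability at least $1-\delta/2$.

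Truncating a rollout changes its return by at most $\epsilon/(2(1-\gamma))$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all $n_0$ estimates are therefore within $\epsilon/(1-\gamma)$ of the corresponding $\mu(V^\pi)$. On both events $\mu(V^*-V^{\widehat\pi})\le122\kappa^2\epsilon$, and \eqref{eq:gap} gives the error bound.

By \eqref{eq:vol}, a run makes at most $T(9\rho/h)^d\sum_\ell2^\ell M_\ell$ calls. Since $t_\ell\le C$, the sum is $O(C^2\iota/\epsilon^2)$. Since $\rho^{d+2}=\epsilon^2$, we have $T=\widetilde O((C^2+C'^2)/\epsilon^2)$. Finally, $\epsilon^{-4}(\rho/h)^d=L^d\epsilon^{-\beta_d}$. The rollouts account for the second term.
\end{proof}

\section{Lower Bounds}\label{sec:low}

We divide the action space into cells and hide optimal actions in every cell at every state. In one cell, the hidden actions follow a policy in $\Pi(\Theta)$. In the others they are random. The special cell will look random until many of its hidden actions have been found.

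\subsection{The hard instances}

Put $a:=8(1-\gamma)\epsilon/\gamma^2$, and take $\epsilon$ small. In this section $\rho:=ab$, and
\[
K:=\lfloor1/(\Delta\rho)\rfloor^d,\qquad B:=b^d,\qquad D:=\lfloor1/(16\Delta^3\rho^2)\rfloor,
\]
where the integers $\Delta$, $b$ and $S$ depend on the case:
\[
\begin{array}{llll}
\text{(a)}&\Delta=\lceil\log_2(4/a^2)\rceil,&b=\lceil2a^{-d/(d+2)}\rceil,&S=\lceil\Delta/\rho^2\rceil;\\[2pt]
\text{(b)}&\Delta=\lceil\log_2(4/a^2)\rceil,&b=\lceil a^{-d/(d+1)}\rceil,&S=KD;\\[2pt]
\text{(c)}&\Delta=1,&b=\lfloor1/a\rfloor,&S=\lfloor a^{-2}\rfloor.
\end{array}
\]
In (a) we have $SK\le2\rho^{-d-2}$, in (b) $SK\le\rho^{-2d-2}$, and in (c) $K=1$. Hence in all cases
\begin{equation}\label{eq:budget}
SKa^2\le1 .
\end{equation}
In (a) and (b), $D\le S$, and $K,B,D\to\infty$ as $\epsilon\to0$. Case (c) does not use $D$.

Place $K$ disjoint half-open cubes of side $\Delta\rho$, the \emph{cells}, in $\U=[0,1]^d$. Split each cell into half-open cubes of side $a$, the \emph{sites}, indexed by $\{0,\dots,\Delta b-1\}^d$. The \emph{class} of a site is its index modulo $b$, an element of $\mathbb Z_b^d$. With $\mathbf e$ the first coordinate vector, a site with center $z$ carries the function
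\[
u\mapsto\Big(1-\tfrac4a\big\|u-z-\tfrac a4\mathbf e\big\|\Big)_+-\Big(1-\tfrac4a\big\|u-z+\tfrac a4\mathbf e\big\|\Big)_+ .
\]
It vanishes outside the interior of the site and equals $\pm1$ at $z\pm a\mathbf e/4$. Let $\chi_{c,j}$ be the sum of these functions over the sites of class $j$ in cell $c$.

The states are the \emph{contexts} $1,\dots,S$, with reward $0$, and two states $\oplus,\ominus$ with rewards $1,-1$. Let $\mu$ give mass $1/(2S)$ to each context and $1/4$ to each of $\oplus,\ominus$. An instance is specified by classes $Z_{x,c}\in\mathbb Z_b^d$ and signs $\xi_{x,c}$, for all contexts $x$ and cells $c$. Define
\[
g(x,u):=a\sum_c\xi_{x,c}\,\chi_{c,Z_{x,c}}(u),\qquad
P(\cdot|x,u):=\mu+\frac{g(x,u)}4(\delta_\oplus-\delta_\ominus),
\]
with $g=0$ at $\oplus,\ominus$. We have $|g|\le a$, and $g$ is $4$-Lipschitz in $u$. So Assumptions~\ref{a1}--\ref{a3} hold with the stated constants.

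Every policy has $V^\pi(\oplus)-V^\pi(\ominus)=2$. Therefore $Q^\pi=r+\gamma\mu(V^\pi)+\gamma g/2$ and $(1-\gamma)\mu(V^\pi)=\frac\gamma{4S}\sum_xg(x,\pi(x))$. It follows that
\begin{equation}\label{eq:val}
Q^*=2\epsilon+r+\frac\gamma2g,\qquad Q^*-Q^\pi\equiv\frac{2\epsilon}S\sum_{x=1}^S\Big(1-\frac{g(x,\pi(x))}a\Big).
\end{equation}
The error is a constant function, so the choice of norm is immaterial. Say that the sites of class $Z_{x,c}$ in cell $c$ are \emph{marked at $x$}. Let $W$ be the number of contexts $x$ for which $\widehat\pi(x)$ lies in a site marked at $x$. By \eqref{eq:val}, success requires $W\ge S/2$.

Under the \emph{null law} $\PP_0$, all $Z_{x,c}$ and $\xi_{x,c}$ are independent and uniform. Its support is the family for case (c). For (a) and (b), we plant a policy using the following sets.

\begin{lemma}\label{lem:code}
In cases (a) and (b), there are sets $I_1,\dots,I_S\subseteq\{1,\dots,16D\Delta\}$ of size $\Delta$ with this property. If $y_1,\dots,y_{16D\Delta}$ are independent and uniform on $\{0,\dots,b-1\}^d$, then any $D$ of the $S$ variables $\sum_{i\in I_x}y_i\bmod b$ are independent and uniform on $\mathbb Z_b^d$.
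\end{lemma}

The \emph{planted law} $\PP_c$ differs from $\PP_0$ only in column $c$ of $Z$, where $Z_{x,c}:=\sum_{i\in I_x}y_i\bmod b$. The family for (a) and (b) is the union of the supports of the $K$ planted laws.

\begin{lemma}\label{lem:feat}
In each case there are features, common to the family, such that $Q^*\in\mathcal F(\Theta)$ with $C=9$ for every member. In (a) and (b), every member also has an optimal policy in $\Pi(\Theta)$ with $C'=9$.
\end{lemma}

\subsection{The cost of finding the planted cell}

A \emph{test} asks whether $Z_{x,c}=j$ and receives the exact answer. Because the signs $\xi$ are unknown, a simulator call is worth only $a^2$ tests.

\begin{lemma}\label{lem:sim}
For every algorithm with at most $n$ calls there is a randomized procedure that accesses $Z$ only through distinct tests and has the following properties for every $Z$. It makes at most $a^2n$ tests in expectation. Its output has the law of the algorithm's output when the signs $\xi$ are independent and uniform.
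\end{lemma}

\begin{lemma}\label{lem:tv}
In cases (a) and (b), let $q:=\lfloor DB/11\rfloor$, and let $n_c$ be the number of tests that this procedure makes in column $c$. Every event $\mathcal E$ determined by its output and the other columns of $Z$ satisfies
\[
\PP_c(\mathcal E)\le\PP_0(\mathcal E)+\E_0n_c/q+2^{-D}.
\]
\end{lemma}

\begin{lemma}\label{lem:null}
Every algorithm with at most $n$ calls has $\E_0W\le4(a^2n+S)/B$. In case (a), $\PP_0(W\ge S/4)\to0$ as $\epsilon\to0$, uniformly over $n$ and over proper algorithms with bound $C''$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For (c), suppose $n\le SB/(20a^2)$. Lemma~\ref{lem:null} gives $\PP_0(W\ge S/2)\le2/5+8/B<1/2$. Since $SB/a^2\asymp a^{-d-4}$, the claim follows.

For (a) and (b), let $\mathcal E_c$ be the event that, for at least $S/2$ contexts, the output lies either in cell $c$ or in a marked site of another cell. Success implies $\mathcal E_c$. If $W<S/4$, then $\mathcal E_c$ requires more than $S/4$ of the actions $\widehat\pi(x)$ to lie in cell $c$, which happens for fewer than four cells. By Lemmas~\ref{lem:sim} and~\ref{lem:tv},
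\[
\frac1K\sum_c\PP_c(\text{success})\le\PP_0(W\ge S/4)+\frac4K+\frac{a^2n}{Kq}+2^{-D}.
\]
Suppose $n\le Kq/(100a^2)$. In (a), the first term tends to zero by Lemma~\ref{lem:null}. In (b), $a^2n\le SB/1100$, so the same lemma bounds it by $16/1100+16/B$. In both cases the right side is below $1/2$ for small $\epsilon$. A successful algorithm therefore has
\[
n>\frac{Kq}{100a^2}\asymp\frac1{\Delta^{d+3}\rho^2a^{d+2}} .
\]
It remains to substitute $\rho\asymp a^{2/(d+2)}$ in (a) and $\rho\asymp a^{1/(d+1)}$ in (b).
\end{proof}

\section{Conclusions}

Training a randomized policy network from a simulator takes $\widetilde\Theta(\epsilon^{-(d+2+4/(d+2))})$ calls in the worst case, when the optimal policy and value function are realizable. This is strictly less than what realizability of the critic alone allows. The result concerns samples and not running time: the policy improvement step is nonconvex, as in \texttt{RANDPOL}, and each scale keeps $2^{dJ_s}$ scout weights. For fixed $d$ the dependence on the other parameters is polynomial, but we have not optimized it, and $\widetilde C$ carries a higher power of $C_\mu$ than the constant stated in \cite{SJH}. For algorithms that may return any policy, the optimal exponent lies between $d+2+2/(d+1)$ and $d+2+4/(d+2)$, and we have not determined it.

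\appendix
\section{Proofs for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $\alpha$ represent $f^\circ$, and draw independent signs $w_j^\circ$ with conditional mean $\alpha(\theta_j)/C$. Then $f_{w^\circ}(x,u)$ is an average of $J_Q$ independent variables in $[-C,C]$ with mean $f^\circ(x,u)$. Let $\mathcal B$ be the set of $x$ with $\max_{u\in\U_0}|f_{w^\circ}-f^\circ|(x,u)>\epsilon$. Hoeffding's inequality and Fubini's theorem give $\E\mu(\mathcal B)\le2|\U_0|e^{-\iota}\le\epsilon/(6mCC_\mu)$. Together with $|f_{w^\circ}-f^\circ|\le2C$ and Assumption~\ref{a4}, this proves (i).

Let $\pi'$ and $s^\circ$ be the roundings of $\pi^\circ$ on the actor and scout features. By \eqref{eq:round}, $\E\|\pi'(x)-\pi^\circ(x)\|\le h$. Also $\|\sigma(x)-\pi'(x)\|\le h$. Hence $\E\gap(\sigma)\le\epsilon+2Lh=3\epsilon$, which is (ii).

Let $\mathcal B'$ be the set where $\pi'(x)$ or $s^\circ(x)$ is farther than $\rho$ from $\pi^\circ(x)$. By \eqref{eq:round}, $\E\mu(\mathcal B')\le4de^{-\iota}\le\epsilon/(3C)$. Outside $\mathcal B'$ we have $\|\sigma(x)-c(s^\circ,x)\|\le h+3\rho\le4\rho$, which proves (iii).
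\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
By Lemma~\ref{lem:comp}(i), $V_{w^\circ}\le V^*+2\epsilon+2C\one_{\mathcal B}$. Since $Q^*=r+\gamma PV^*$, for $u\in\U_0$ we get
\[
e_{w^\circ}(x,u)\le4\epsilon+2C\one_{\mathcal B}(x)+2CC_\mu\,\mu(\mathcal B).
\]
Consider a probe at scale $\ell$. Its state and next states are fresh samples given $w^\circ$ and the past. The difference $\widehat e_{w^\circ}-e_{w^\circ}$ is at most $2C$. By Hoeffding's inequality, it exceeds $t_\ell/2$ somewhere in the patch with probability at most $|\U_0|\exp(-M_\ell t_\ell^2/(8C^2))\le|\U_0|e^{-\iota}$. As $4\epsilon\le t_\ell/2$,
\[
\E\lambda(w^\circ)\le4CC_\mu\,\E\mu(\mathcal B)+2C|\U_0|e^{-\iota}\le\epsilon/m .
\]
Thus $\E\Lambda_k(w^\circ)\le\epsilon$.

Given the features and $w^\circ$, each variable $(\widehat\mu-\mu)(H^{[\pi]}f_{w^\circ})$ is centered and sub-Gaussian with variance proxy $C^2/N$. The expected maximum over $\pi\in\widehat\Pi$ is therefore at most $C\sqrt{2dJ_\pi/N}\le\epsilon$. Using Lemma~\ref{lem:comp}(i) and the Lipschitz property of $Q^*$,
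\[
\E\,\widehat\mu(H^{[\pi_k]}f_{w^\circ})\le\E\mu(H^{\pi_k}Q^*)+\epsilon+2\epsilon+2C\,\E\mu(\mathcal B)+Lh\le\mu(V^*)-\E\gap(\pi_k)+5\epsilon .
\]
Adding $24\kappa\,\E\Lambda_k(w^\circ)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imp}]
Let $F:=H^\sigma f_{w_k}$. Since $\sigma$ takes values in $\U_0$, we have $F\le V_{w_k}$, and so $H^\sigma r+\gamma P^\sigma F-F\le H^\sigma e_{w_k}$. Therefore
\[
V^\sigma-F=(I-\gamma P^\sigma)^{-1}(H^\sigma r+\gamma P^\sigma F-F)\le(I-\gamma P^\sigma)^{-1}(H^\sigma e_{w_k})_+ .
\]
By \eqref{eq:res} and \eqref{eq:gap}, $\mu(F)\ge\mu(V^*)-\kappa\gap(\sigma)-\kappa v_k$. The sample $\widehat\mu$ is independent of $\sigma$ and the features, so
\[
\E\sup_w\big|(\widehat\mu-\mu)(H^\sigma f_w)\big|\le\frac C{J_Q}\sum_j\E\big|(\widehat\mu-\mu)\big(H^\sigma\phi(\cdot\,;\theta_j)\big)\big|\le\frac C{\sqrt N}\le\epsilon .
\]
Finally, $\widehat\mu(H^{[\pi_k]}f_{w_k})\ge\widehat\mu(F)$ because $\pi'\in\widehat\Pi$. Take expectations and apply Lemma~\ref{lem:comp}(ii).
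\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scout}]
Fix a scale $\ell$. Sums without an index run over the $2^\ell T$ probes at this scale.

A probe multiplies the total weight by $1+\zeta q(c)/(2|\mathcal C|p(c))\le1+\zeta/|\mathcal C|$. It multiplies the weight of $s^\circ$ by $1+Y$, where
\[
Y:=\frac{\zeta\,\one\{c=c(s^\circ,x)\}}{2|\mathcal C|p(c)}\in[0,1].
\]
The initial total weight is $2^{dJ_s}$, and $\log(1+Y)\ge Y/2$. Comparing the final weight of $s^\circ$ with the final total gives
\begin{equation}\label{eq:exp4}
\frac12\sum Y\le dJ_s+\frac1{|\mathcal C|}\sum\zeta .
\end{equation}

Let $\mathcal V_{k,\ell}:=\{x\notin\mathcal B':e_{w_k}(x,\sigma(x))\ge3t_\ell\}$. This set is determined before the probes of iteration $k$. Suppose such a probe draws $x\in\mathcal V_{k,\ell}$ and the center $c(s^\circ,x)$. Then $\sigma(x)$ lies in the patch by Lemma~\ref{lem:comp}(iii). By Hoeffding's inequality, $\widehat e_{w_k}(x,\sigma(x))\ge2t_\ell$, and hence $\zeta=1$, with conditional probability at least $1-e^{-4\iota}\ge1/2$. The probability of drawing this center cancels the factor $p(c)$ in $Y$, so
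\[
\E[Y\mid\text{past}]\ge\mu(\mathcal V_{k,\ell})/(4|\mathcal C|).
\]
Taking expectations in \eqref{eq:exp4} gives $2^\ell\sum_k\E\mu(\mathcal V_{k,\ell})\le8dJ_s|\mathcal C|+8\,\E\sum\zeta$. Multiply by $3t_\ell2^{-\ell}=24\epsilon$, use $t_\ell\zeta\le\lambda(w_k)$, and sum over the scales:
\begin{equation}\label{eq:scales}
\sum_{k}\sum_{\ell<m}3t_\ell\,\E\mu(\mathcal V_{k,\ell})\le192\,\epsilon\,m\,dJ_s|\mathcal C|+24\sum_k\E\Lambda_k(w_k)\le\epsilon T+24\sum_k\E\Lambda_k(w_k).
\end{equation}
Every real $e<3t_m$ satisfies $e_+\le3t_0+\sum_{\ell<m}3t_\ell\one\{e\ge3t_\ell\}$, because the right side equals $3t_{j+1}$ when $3t_j\le e<3t_{j+1}$. Since $e_w\le3C<3t_m$,
\[
v_k\le24\epsilon+3C\mu(\mathcal B')+\sum_{\ell<m}3t_\ell\,\mu(\mathcal V_{k,\ell}).
\]
Now apply \eqref{eq:scales} and Lemma~\ref{lem:comp}(iii).
\end{proof}

\section{Proofs for the lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
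Split the indices into $\Delta$ blocks of size $16D$. Let each $I_x$ pick one uniform index from each block, independently. Fix a set of $j$ contexts, $1\le j\le D$. If no index of a given block is picked exactly once by these contexts, then at least $j/2$ picks repeat an earlier one. This has probability at most $2^j16^{-j/2}=2^{-j}$.

By \eqref{eq:budget}, $2^\Delta\ge4S$. The probability that some set of at most $D$ contexts fails in every block is thus at most $\sum_{j\ge1}S^j2^{-j\Delta}\le1/3$. Fix an outcome with no such set. Then every nonempty set of at most $D$ contexts has a member with an index that the others do not use. The variable of that member is uniform given the variables of the others. Induction on the size of the set proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feat}]
Let $\varphi_1,\dots,\varphi_p$ be functions with $\sum_i|\varphi_i|\le1$ everywhere. Let $\theta$ be uniform on $\Theta=\{-1,1\}^p$, and use the feature $\sum_i\theta_i\varphi_i$. The compact convex set $\{\E[\alpha(\theta)\theta]:|\alpha|\le9\}$ has support function $z\mapsto9\,\E|\theta^\top z|$. By Khintchine's inequality this is at least $9\|z\|_2/\sqrt3$. So the set contains the Euclidean ball of radius $\sqrt{27}$. Hence $\sum_iz_i\varphi_i$ is represented with weights bounded by $9$ whenever $\|z\|_2^2\le27$. Padding with zero functions lets the critic and the actor share $\Theta$.

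For the critic, take the functions $1/2$, $r/2$ and $\one\{x=x'\}\chi_{c,j}(u)/2$, over all contexts $x'$, cells $c$ and classes $j$. Their absolute values sum to at most $1$. By \eqref{eq:val}, the nonzero coefficients of $Q^*$ are $4\epsilon$, $2$, and $SK$ numbers $\pm\gamma a$. By \eqref{eq:budget}, their squares sum to at most $6$.

For the actor, take the functions $1/3$, $\one\{i\in I_x\}/(3\Delta)$ for $i\le16D\Delta$, and $\one\{x=x'\}/3$ for contexts $x'$, with $I_\oplus=I_\ominus=\emptyset$. They sum to at most $1$. Consider an instance planted in cell $c$, and let $o_c$ be the center of the site with index $0$ in that cell. Define
\[
\pi^*(x):=o_c+a\sum_{i\in I_x}y_i+\frac a4\,\xi_{x,c}\,\mathbf e
\]
on contexts, and $\pi^*:=o_c$ at $\oplus,\ominus$. The integer vector $\sum_{i\in I_x}y_i$ indexes a site of class $Z_{x,c}$ in cell $c$. So $g(x,\pi^*(x))=a$, and $\pi^*$ is optimal. In each coordinate, the squares of its coefficients sum to at most $9(1+16D\Delta^3\rho^2+Sa^2)\le27$.
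\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Attach to each triple $(x,c,j)$ a stream of signs. Given $(Z,\xi)$, all signs are independent, and those of this stream have mean $a\xi_{x,c}\one\{Z_{x,c}=j\}$. Consider a call at a context $x$ with $u$ in a site of class $j$ in cell $c$. It is answered with the correct law by reading the next sign $Y$ of stream $(x,c,j)$ and sampling from $\mu+\frac14Y\chi_{c,j}(u)(\delta_\oplus-\delta_\ominus)$. All other calls are answered from $\mu$.

Given only $Z$, the streams are independent. A stream with $j\ne Z_{x,c}$ consists of fair signs. A stream with $j=Z_{x,c}$ begins with the word $\mathbf s\in\{-1,1\}^i$ with probability
\[
p(\mathbf s)=2^{-i-1}\Big(\prod_l(1+as_l)+\prod_l(1-as_l)\Big)\ge(\eta/2)^i,\qquad\eta:=\sqrt{1-a^2},
\]
by the inequality of arithmetic and geometric means. Put $R(\mathbf s):=p(\mathbf s)-(\eta/2)^i\ge0$. Then
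\begin{equation}\label{eq:R}
R(\mathbf s,1)+R(\mathbf s,-1)=R(\mathbf s)+(1-\eta)(\eta/2)^i>0 .
\end{equation}

The procedure generates each stream on demand, with separate randomness. When a sign is requested and the triple is still untested, it first tests the triple with probability $1-\eta$. If the triple has tested positive, now or earlier, it extends the current word $\mathbf s$ by a sign $s'$ with probability proportional to $R(\mathbf s,s')$. Otherwise it emits a fair sign.

Suppose $j=Z_{x,c}$. The probability of emitting $\mathbf s$ without a test is $(\eta/2)^i$. By \eqref{eq:R} and induction on $i$, the probability of emitting $\mathbf s$ with a test is $R(\mathbf s)$. These sum to $p(\mathbf s)$. So the streams have the correct joint law given $Z$, and hence so does the output. Each call triggers a test with probability at most $1-\eta\le a^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
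Condition on the other columns and on the randomness of the procedure. These have the same law under $\PP_0$ and $\PP_c$, and are independent of column $c$. Stop the procedure just before test number $q+1$ in column $c$. If it ends earlier, add distinct tests until there are $q$, which is possible since $q\le SB$. The event $\mathcal E\cup\{n_c>q\}$ is determined by the set $A\subseteq\{1,\dots,q\}$ of positive tests. By Markov's inequality, it suffices to show that the two laws of $A$ are within $2^{-D}$ in total variation.

Fix a set $A_0$ of size $j<D$. Supplying the answers prescribed by $A_0$ determines $q$ distinct tests. Let $E_1,\dots,E_q$ be the events that these tests are positive. Then
\[
\{A=A_0\}=\bigcap_{i\in A_0}E_i\setminus\bigcup_{i\notin A_0}E_i .
\]
By Lemma~\ref{lem:code}, an intersection of $l\le D$ of these events has the same probability under both laws, namely $B^{-l}$ or $0$. By the Bonferroni inequalities, both probabilities of $\{A=A_0\}$ lie between the inclusion--exclusion sums truncated at intersections of $D-1$ and of $D$ events. They therefore differ by at most $\binom{q-j}{D-j}B^{-D}$.

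The times of the first $D$ positive tests determine those tests, so $|A|\ge D$ has probability at most $\binom qDB^{-D}$ under either law. The total variation distance is thus at most
\[
\sum_{j=0}^D\binom qj\binom{q-j}{D-j}B^{-D}=2^D\binom qDB^{-D}\le\Big(\frac{2eq}{DB}\Big)^D\le2^{-D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Run the procedure of Lemma~\ref{lem:sim}. Afterwards, for each context $x$ with $\widehat\pi(x)$ in a site, test that site's class unless it has already been tested. Then $W$ is at most the number of pairs $(x,c)$ with a positive test. Let $n_{x,c}$ be the number of tests of $Z_{x,c}$. Under $\PP_0$, each of the first $\lfloor B/2\rfloor$ of them is positive with conditional probability at most $2/B$. Also $\PP_0(n_{x,c}>B/2)\le2\E_0n_{x,c}/B$. So the pair has a positive test with probability at most $4\E_0n_{x,c}/B$. Summing over pairs proves the first claim.

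For the second claim, put $\tau:=\rho/1000$ and $J:=\lceil16dC''^2/\tau^2\rceil$. Draw $J$ fresh parameters from the algorithm's distribution $\nu'$. The $2^{dJ}$ sign networks built from them, with $\psi'$ and $C''$, form a collection independent of $Z$. Round $\widehat\pi$ to one of these networks, $\widetilde\pi$. Given $Z$ and the run, \eqref{eq:round} shows that $\|\widetilde\pi(x)-\widehat\pi(x)\|>\tau$ with probability at most $1/16$ for each $x$. So with conditional probability at least $1/2$, this happens for at most $S/8$ contexts.

Call a policy \emph{close} if, for at least $S/8$ contexts $x$, its action is within $\tau$ of a site marked at $x$. We have shown that
\[
\PP_0(W\ge S/4)\le2\,\PP_0(\text{some network in the collection is close}).
\]
At most $(2\tau/a+2)^d$ sites lie within $\tau$ of a fixed action, and each is marked with probability $b^{-d}$. Once $b\ge1000$, the probability that one of them is marked is at most $(1/500+2/b)^d\le1/250$. These events are independent across contexts under $\PP_0$. A fixed policy is therefore close with probability at most $(8e/250)^{S/8}\le2^{-3S/8}$, and
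\[
\PP_0(W\ge S/4)\le2^{1+dJ-3S/8}.
\]
For fixed $C''$ we have $J=O(\rho^{-2})$, while $S\ge\Delta\rho^{-2}$ and $\Delta\to\infty$. The right side tends to zero.
\end{proof}

\end{document}
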